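# Contiguity for Spiked Orthogonally Invariant Ensembles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A uniformly random spike of size $\lambda<1$ in a GOE matrix cannot be reliably detected by any test [Wei16]. For spikes with bounded i.i.d. entries the exact threshold is also known [EKJ20]. Both results rely on the independence of the noise entries.

Here we treat noise with density proportional to $\exp(-\frac n2\operatorname{Tr}V(Z))$, where $V$ is a polynomial satisfying a generic regularity condition. The entries are then dependent, unless $V$ is quadratic, and the spectrum may have several bands. Apart from boundary cases, we determine exactly when the spike can be detected.

- A uniformly random spike is detectable if and only if it creates an eigenvalue outside the bands.
- For a normalized spike with bounded, centered i.i.d. entries, there is exactly one further way to be detectable, described by an explicit scalar inequality.

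In the undetectable cases we also find the likelihood ratio. One consequence is that detectability need not be monotone: for some quartic $V$, making the spike stronger hides it again.

## 2 Spike Model

Let $V$ be a real polynomial of even degree $d\ge2$ with positive leading coefficient. We observe $Y=\lambda xx^\top+Z$, where $\lambda>0$ is fixed, $x\in\mathbb R^n$ is a unit vector, and $Z$ is an independent real symmetric matrix with density proportional to $\exp(-\frac n2\operatorname{Tr}V(Z))$. The GOE is the case $V(t)=t^2/2$.

The limiting spectral distribution $\rho$ of $Z$ is supported on a finite union $S$ of intervals. It is characterized by the property that, for a suitable constant,
$$U(t)=V(t)-2\int\log|t-u|\,\rho(du)-\text{const}$$
vanishes on $S$ and is nonnegative elsewhere. We call $V$ *regular* if $U>0$ off $S$, and the density of $\rho$ is positive inside $S$ and vanishes like a square root at each endpoint. This holds for generic $V$ [KM00].

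**Theorem 2.1** ([Joh98, Shc13, BG24]). *Let $V$ be regular.*

- *Any fixed neighborhood of $S$ contains the spectrum of $Z$ with probability $1-o(1)$.*
- *If $f$ is real-analytic near $S$, then $\operatorname{Tr}f(Z)-n\int f\,d\rho$ is bounded in probability.*
- *If $S=[c-R,c+R]$, this variable has a Gaussian limit with variance $\frac12\sum_{k\ge1}kf_k^2$, where $f(c+R\cos\theta)=\sum_kf_k\cos k\theta$.*

The transform $G(z)=\int\rho(du)/(z-u)$ is continuous on the closed upper half-plane and satisfies
$$G^2-V'G+\Pi=0,\qquad \Pi(z)=\int\frac{V'(z)-V'(u)}{z-u}\,\rho(du).$$
Following [BN11], we say that $\lambda$ *creates an outlier* if $\lambda G(t)=1$ for some real $t\notin S$. We call $\lambda$ *quiet* if $\lambda G\ne1$ on the closure of $\mathbb R\setminus S$. All but finitely many $\lambda$ are of one of these two kinds. For the GOE, quiet means $\lambda<1$.

Define the polynomial
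$$h=1-\lambda V'+\lambda^2\Pi .$$
On $S$ the roots of the quadratic equation are $G$ and $\bar G$, so $h=|1-\lambda G|^2$ there. If $\lambda$ is quiet, then $1-\lambda G$ has no zero in the closed upper half-plane. Hence $h>0$ on $S$, and Stieltjes inversion gives
$$\frac{G(z)}{1-\lambda G(z)}=\int\frac{\sigma(dt)}{z-t},\qquad \sigma=\rho/h. \tag{1}$$
In particular $\int d\rho/h=1$.

## 3 Contiguity

We compare two distributions:

- $\mathbb P_n$: $Y=\lambda xx^\top+Z$ with $x\sim\mathcal D_n$;
- $\mathbb Q_n$: $Y=Z$.

The *spherical prior* $\mathcal D_n$ is uniform on the unit sphere. An *i.i.d. prior* is the law of $v/|v|$, where the $v_i$ are independent with a fixed law $\pi$ of mean 0, variance 1 and bounded support. (If $v=0$, replace it by the all-ones vector.)

**Definition 3.1.** We write $\mathbb P_n\triangleleft\mathbb Q_n$ if $\mathbb Q_n(A_n)\to0$ implies $\mathbb P_n(A_n)\to0$ for all events $A_n$. The sequences are *mutually contiguous* if this holds in both directions. They are *singular* if some events satisfy $\mathbb Q_n(A_n)\to0$ and $\mathbb P_n(A_n)\to1$.

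An i.i.d. prior enters through the functions
$$\psi(r)=\mathrm{KL}\big(\text{law of }\sqrt r\,v_1+\mathcal N(0,1)\,\big\|\,\mathcal N(0,1)\big),\qquad I(q)=\sup_{r\ge0}\Big(\frac{rq}2-\psi(r)\Big).$$
For quiet $\lambda$ and $s\in(0,1]$, let $\gamma(s)\ge0$ solve $\int d\rho/(h+\gamma)=s$. The noise enters through
$$a(s)=\frac1s-\gamma(s),\qquad \Lambda(q)=\frac12\int_{1-q}^1\big(a(s)-1\big)\,ds .$$

**Theorem 3.2** (main). *Let $V$ be regular.*

*(a) Suppose that $\lambda$ is quiet and the prior is spherical. Then $\mathbb P_n$ and $\mathbb Q_n$ are mutually contiguous. Moreover, for a constant $c(V,\lambda)$, in probability under either distribution,*
$$\log\frac{d\mathbb P_n}{d\mathbb Q_n}=-\frac12\Big(\operatorname{Tr}\log h(Y)-n\int\log h\,d\rho\Big)+c(V,\lambda)+o(1). \tag{2}$$

*(b) The same conclusions hold if $\lambda$ is quiet, the prior is i.i.d., and $\Lambda(q)<I(q)$ for all $q\in(0,1]$.*

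*(c) If $\lambda$ creates an outlier, then $\mathbb P_n$ and $\mathbb Q_n$ are singular for every prior. They are also singular if $\lambda$ is quiet, the prior is i.i.d., and $\Lambda(q)>I(q)$ for some $q\in(0,1]$.*

Two boundary cases are not treated: $\lambda G=1$ at an endpoint of $S$, and $\Lambda\le I$ with equality at some $q>0$.

For the GOE, $h(t)=1-\lambda t+\lambda^2$ and $\Lambda(q)=\lambda^2q^2/4$. Part (a) then contains the theorem of [Wei16], and (b) and (c) give the threshold of [EKJ20].

**Corollary 3.3.** *Draw $Y$ from $\mathbb P_n$ or $\mathbb Q_n$ according to a fair coin. In cases (a) and (b), no test identifies the coin with probability $1-o(1)$. If in addition $S$ is an interval, the best success probability tends to $\Pr(\mathcal N(0,1)\le s/2)$, where $s^2=\frac18\sum_{k\ge1}k(\log h)_k^2$.*

The first claim is immediate from contiguity. For the second, (2) has a Gaussian limit of variance $s^2$ under $\mathbb Q_n$, and contiguity forces its mean to be $-s^2/2$.

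**Example 3.4** (a stronger spike can be harder to detect). Let $S=[-2,2]\cup[2+\varepsilon,2+2\varepsilon]$, and let $R$ be the monic quartic vanishing at the four endpoints. Choose $t_0$ in the gap so that $\int_2^{2+\varepsilon}(t-t_0)\sqrt{|R|}\,dt=0$. Let $\rho$ have density $\frac\kappa{2\pi}|t-t_0|\sqrt{|R|}$ on $S$, with $\kappa$ a normalizing constant. Let $V'$ be the polynomial part of $\kappa(z-t_0)\sqrt{R(z)}$, where $\sqrt R\sim z^2$.

Then $2G=V'-\kappa(z-t_0)\sqrt R$, since both sides have the same jump across $S$ and vanish at infinity. So $U'=\kappa(t-t_0)\sqrt R$ off $S$ and $U'=0$ on $S$. It follows that $V$ is a regular quartic with limiting distribution $\rho$.

As $\varepsilon\to0$, $V'$ tends to $(t^3-4t^2+2t+8)/5$, which is positive with negative slope at $2$. For small $\varepsilon$, the values of $1/G=2/V'$ at $2$, $2+\varepsilon$, $2+2\varepsilon$ therefore satisfy $0<\lambda_1<\lambda_2<\lambda_3$. Since $G$ decreases on each component of $\mathbb R\setminus S$, the spherical model is contiguous on $(0,\lambda_1)$, singular on $(\lambda_1,\lambda_2)$, contiguous again on $(\lambda_2,\lambda_3)$, and singular on $(\lambda_3,\infty)$.

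## 4 Proof of Main Result

For independent noise entries, contiguity and likelihood ratios are studied in [MRZ15, PWBM18, JO20, EKJ20, CLL22, CHL26]. For correlated covariance models, [Dob17] finds the best test among linear spectral statistics. The closest work on our model concerns estimation [BCMS23, BCXM25, DLM24]. There $1-h(Y)$ appears as the optimal preprocessing of the data, and [BCMS23, BCXM25] predict the mutual information by the replica method. That work suggests comparing the model with one that sees $x$ only through $x^\top h(Y)x$. Our first lemma proves such a comparison at the level of contiguity.

Except in the outlier case of (c), $\lambda$ is quiet from now on. For positive definite $B$, put
$$k_B(\xi)=(\det B)^{1/2}(\xi^\top B\xi)^{-n/2},\qquad \tilde k_B(\xi)=(\det B)^{1/2}e^{-\frac n2(\xi^\top B\xi-1)}\le k_B(\xi).$$
If $g$ is a standard Gaussian vector, then $k_B$ is the density of $B^{-1/2}g/|B^{-1/2}g|$ with respect to the uniform probability measure on the sphere.

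Truncate the values of $h$ to a compact subinterval of $(0,\infty)$, without changing $h$ on a compact neighborhood $N$ of $S$. Let $H$ be this truncated function applied to $Y$. Let $\mathbb P^x$ be the law of $\lambda xx^\top+Z$, and put
$$d\mathbb R^x=k_H(x)\,d\mathbb Q_n .$$
By invariance, the mass of $\mathbb R^x$ does not depend on $x$. Averaging over the sphere shows that it is 1. Finally, let $\tau_j=x^\top Y^jx$ and $\tau_j^*=\int t^jd\sigma$ for $1\le j<d$, and put
$$\zeta=\sqrt n(\tau-\tau^*),\qquad X=\operatorname{Tr}\log H-n\int\log h\,d\rho .$$

**Lemma 4.1.** *Under both $\mathbb P^x$ and $\mathbb R^x$, uniformly in $x$, the spectrum of $Y$ lies in $N$ with probability $1-o(1)$, and $X$ and $\zeta$ are bounded in probability. There is a fixed quadratic form $w$ such that, when the spectrum lies in $N$,*
$$\log\frac{d\mathbb P^x}{d\mathbb R^x}=-\frac X2+w(\zeta)+o(1) \tag{3}$$
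*uniformly for bounded $\zeta$. Hence, for every prior, $\mathbb P_n$ and $\mathbb R_n=\int\mathbb R^x\mathcal D_n(dx)$ are mutually contiguous.*

*Proof.* The joint law of the spectrum and $\zeta$ does not depend on $x$, so we may take $x$ uniform.

Under $\mathbb R^x$ we then have $Y\sim\mathbb Q_n$ and $x=H^{-1/2}g/|H^{-1/2}g|$. If $Y$ has eigenvalues $t_i\in N$, this gives
$$\zeta_j=\sqrt n\,\frac{\sum_ig_i^2(t_i^j-\tau_j^*)/h(t_i)}{\sum_ig_i^2/h(t_i)} .$$
By Theorem 2.1, both $X$ and $\sum_i(t_i^j-\tau_j^*)/h(t_i)$ are bounded in probability. So the conditional law of $\zeta$ given $Y$ converges in probability to a fixed Gaussian law.

Under $\mathbb P^x$, write $G_M(z)=x^\top(z-M)^{-1}x$. The moments $x^\top Z^jx$ are within $O_P(n^{-1/2})$ of those of $\rho$, and $G_Y=G_Z/(1-\lambda G_Z)$. Expanding at infinity and using (1) bounds $\zeta$. Next, $G_Z\to G$ uniformly on $\mathbb R\setminus N$ in probability. Hence, with probability $1-o(1)$, the eigenvalue equation $\lambda G_Z=1$ has no solution there. By interlacing, the spike changes $X$ by at most the total variation of the truncated function $\log h$, so $X$ is bounded too.

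To prove (3), let $[z^{-1}]$ denote the coefficient of $z^{-1}$ at infinity. Since $\det(z-Y+\lambda xx^\top)/\det(z-Y)=1+\lambda G_Y(z)$,
$$\operatorname{Tr}V(Y)-\operatorname{Tr}V(Y-\lambda xx^\top)=[z^{-1}]\,V'\log(1+\lambda G_Y)=:\Phi(\tau),$$
a fixed polynomial in $\tau$. When the spectrum lies in $N$, we therefore have
$$\log\frac{d\mathbb P^x}{d\mathbb R^x}=-\frac X2+\frac n2\Gamma(\tau),\qquad \Gamma(\tau)=\Phi(\tau)+\log\big(x^\top h(Y)x\big)-\int\log h\,d\rho .$$
Here $x^\top h(Y)x$ is affine in $\tau$ and equals $\int h\,d\sigma=1$ at $\tau^*$. By Taylor's theorem, it suffices to show that $\Gamma$ and its gradient vanish at $\tau^*$.

At $\tau^*$ we may substitute $1+\lambda G_Y=1/(1-\lambda G)$. Thus $\partial\Phi/\partial\tau_j$ is the coefficient of $z^j$ in $\lambda V'(1-\lambda G)$. The polynomial part of this function is $\lambda V'-\lambda^2\Pi=1-h$. This cancels the gradient of the logarithm.

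For the value, put $\varphi(t)=\pi^{-1}\arg(1-\lambda G(t+i0))$. Then $\log(1-\lambda G(z))=-\int\varphi(t)\,dt/(z-t)$, and so
$$\Phi(\tau^*)=\int V'\varphi\,dt=\int U'\varphi\,dt+2\int\varphi\operatorname{Re}G\,dt .$$
Because $\lambda$ is quiet, $\varphi$ is constant on each gap of $S$ and zero on the two outer half-lines. Since $U=0$ on $S$, the first integral on the right vanishes. The function $G\log(1-\lambda G)$ is analytic in the upper half-plane, continuous up to $\mathbb R$, and $O(z^{-2})$ at infinity. Its integral over $\mathbb R$ is therefore zero. Taking imaginary parts gives $2\int\varphi\operatorname{Re}G\,dt=\int\log h\,d\rho$, so $\Gamma(\tau^*)=0$. (This identity is a sum rule of the kind in [KS03].)

The log-likelihood ratio in (3) is thus bounded in probability under both laws, uniformly in $x$. This gives mutual contiguity. ☐

### 4.1 Proof of Theorem 3.2(a)

For the spherical prior $\mathbb R_n=\mathbb Q_n$, so Lemma 4.1 gives mutual contiguity.

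To prove (2), work under $\mathbb Q_n$ and write $L=d\mathbb P_n/d\mathbb Q_n$. Let $\varpi_n$ be the image of the measure $\tilde k_H(x)\mathcal D_n(dx)$ under $x\mapsto\zeta$. With $t=x^\top Hx$, we have
$$\tilde k_H/k_H=e^{-\frac n2(t-1-\log t)}, \tag{4}$$
and $\sqrt n(t-1)$ is linear in $\zeta$ when the spectrum lies in $N$. The conditional central limit theorem above shows that $\varpi_n$ converges weakly, in probability, to a deterministic nonzero finite measure $\varpi$.

Let $0\le\chi\le1$ be continuous with compact support. By (3) and (4), there is a fixed quadratic form $\tilde w$ such that, for any prior,
$$L^\chi:=\int\chi(\zeta)\frac{d\mathbb P^x}{d\mathbb Q_n}\mathcal D_n(dx)=e^{-X/2+o(1)}\int\chi e^{\tilde w}d\varpi_n \tag{5}$$
with probability $1-o(1)$. Also $L\ge L^\chi$, and $\mathbb E_{\mathbb Q_n}(L-L^\chi)=\mathbb E_{\mathbb P^x}(1-\chi(\zeta))$ is uniformly small when $\chi=1$ on a large ball. Letting $\chi\uparrow1$ gives (2) with $e^{c(V,\lambda)}=\int e^{\tilde w}d\varpi$. This integral is finite because $\mathbb EL=1$ and $X$ is bounded in probability. ☐

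### 4.2 The Free Energy

For an i.i.d. prior the eigenvectors also matter. Write $Y=O^\top\operatorname{diag}(t_i)O$. Under $\mathbb R_n$ the spectrum has its null law, and given the spectrum and $x$, the matrix $O$ has a tilted Haar law. We now study this law with the spectrum frozen.

Let $\nu$ be the image of $\rho$ under $h$. Let $u_1,\dots,u_n$ be deterministic numbers in a fixed compact subinterval of $(0,\infty)$, with empirical distribution tending to $\nu$. For $\beta\in[0,1]$ put
$$\ell(u)=\ell_\beta(u)=1+\beta(u-a(\beta)),\qquad B=\operatorname{diag}(\ell(u_i)).$$
The function $a$ solves $\nu\big((u-a)/\ell\big)=0$, so it extends smoothly to $[0,1]$ by the implicit function theorem. It is the $R$-transform of $\nu$ at $-\beta$, familiar from spherical integrals [GM05]. We have $\ell_0=1$, $\ell_1(u)=u$ and $\nu(1/\ell)=1$. Since $\ell=\beta(u+\gamma(\beta))$ for $\beta>0$, it is bounded above and below by positive constants.

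Draw $x$ from the i.i.d. prior. Observe $O$, with density $k_B(Ox)$ relative to Haar measure, together with $y=\sqrt{nr}\,x+z$, where $z$ is an independent standard Gaussian vector. Put
$$\mathcal L=\int k_B(Ox')e^{\sqrt{nr}\,y\cdot x'-nr/2}\mathcal D_n(dx'),\qquad F_n(\beta,r)=\frac1n\mathbb E\log\mathcal L .$$

**Proposition 4.2.** *For $\beta=1$ and each $r\ge0$,*
$$\frac1n\log\mathcal L\to\max_{0\le q\le1}\Big(\frac{rq}2+\Lambda(q)-I(q)\Big)\quad\text{in }L^1 .$$

We derive a Hamilton–Jacobi equation, as in [Mou21], and solve it along the adaptive paths of [BM19]. Step 2 is standard in that literature. Steps 3 and 4 replace its Gaussian calculations by calculations on the orthogonal group. The unplanted Ising analogue is treated in [OAI26], which we do not use.

*Proof.* Let $\langle\cdot\rangle$ be the average over a posterior sample $x'$. Put $\xi=Ox$ and $\xi'=Ox'$, which are i.i.d. given $(O,y)$. Let $m$ and $\Sigma$ be the posterior mean and covariance of $\xi'$. Put
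$$\mu=\sum_im_i^2\delta_{u_i},\qquad q=\mu(1)=|m|^2 .$$
Call a function of $(\beta,r)$ *negligible* if it tends to 0 in $L^1([0,1]\times[0,R])$ for every $R$.

*Step 1: concentration of the free energy.* Let $\phi=n^{-1}\log\mathcal L$. We claim that $\mathbb E|\phi-\mathbb E\phi|\to0$, uniformly for bounded $r$. The function $\phi$ is $O(1)$-Lipschitz in $x$, in $z/\sqrt n$, and in $O$ for the operator norm. It also has bounded moments.

First fix $x$. Changing the sign of a row of $O$ preserves both $\phi$ and the law of $O$, so we may condition on $\det O=-1$. We can then sample $O$ as follows. Take $\xi=B^{-1/2}g/|B^{-1/2}g|$ and an independent Haar matrix $O_0\in SO(n)$, and follow $O_0$ by the reflection exchanging $O_0x$ and $\xi$. On the event $|g|\ge\sqrt n/2$, $|\xi-O_0x|\ge1$, which has probability $1-o(1)$, this construction is $O(1)$-Lipschitz in $(g/\sqrt n,O_0)$. Lipschitz extension, together with concentration on Gaussian space and on $SO(n)$, shows that $\phi$ concentrates around $\mathbb E[\phi\mid x]$.

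The function $\mathbb E[\phi\mid x]$ is invariant under permutations of the coordinates. It is also $O(1)$-Lipschitz: couple the laws for $x$ and $\tilde x$ using a rotation $T$ with $Tx=\tilde x$ and $\|T-\mathrm{Id}\|=|x-\tilde x|$. Two independent samples from $\mathcal D_n$ are at distance $o(1)$ in probability after sorting their coordinates. This proves the claim.

*Step 2: concentration of overlaps.* Differentiating in the Gaussian channel gives
$$2\partial_rF_n=\mathbb Eq,\qquad \partial_r\mathbb Eq=n\,\mathbb E\|\Sigma\|_F^2,\qquad\text{so}\quad\int_0^\infty\mathbb E\|\Sigma\|_F^2\,dr\le\frac1n. \tag{6}$$
Identify a continuous function $f$ with the matrix $\operatorname{diag}(f(u_i))$. The law of large numbers and (6) justify the replacements
$$\xi^\top f\xi,\ \ \xi'^\top f\xi'\ \approx\ \nu(f/\ell),\qquad \xi^\top f\xi',\ \ \xi^\top fm,\ \ \xi'^\top fm\ \approx\ \mu(f). \tag{7}$$
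Their mean square errors are $o(1)+O(\mathbb E\|\Sigma\|)$, which is negligible. Here $f$ may depend continuously on $\beta$. In particular $\xi^\top B\xi\approx1$.

Now regard $\phi$ as a function of $t=\sqrt r$, with $(x,O,z)$ fixed. Then $\phi'=\langle 2t\,x\cdot x'+z\cdot x'/\sqrt n\rangle-t$ and $\phi''\ge-3$. Comparing $\phi'$ with difference quotients of step $\delta$, and using Step 1, gives
$$\int_0^{\sqrt R}\mathbb E|\phi'-\mathbb E\phi'|\,dt\le C\delta+o(1)/\delta .$$
Gaussian integration by parts in $z$ gives
$$\mathbb E[\phi'(q-\mathbb Eq)]=t\operatorname{Var}q+2t\,\mathbb E[m^\top\Sigma m]\ge t\operatorname{Var}q .$$
Since $dr=2t\,dt$ and $|q-\mathbb Eq|\le1$, it follows that $\operatorname{Var}q$ is negligible.

*Step 3: the derivative in $\beta$.* Write $\dot\ell=\partial_\beta\ell$ and $K=-\dot\ell/(2\ell)$. As $\beta$ varies with $g$ fixed, $\xi$ moves with velocity $\Omega\xi$, where $\Omega=K\xi\xi^\top-\xi\xi^\top K$. The flow $\dot O=\Omega O$ commutes with right multiplication by the stabilizer of $x$. The law of $O$ given $x$ is determined by invariance under this stabilizer and by the law of $\xi$. So the flow transports these laws into one another.

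The explicit dependence of $\mathcal L$ on $\beta$ contributes nothing to $\partial_\beta F_n$, since $\mathcal L$ is a probability density. Therefore, by (7),
$$\partial_\beta F_n=-\mathbb E\Big\langle\frac{\xi'^\top B\Omega\xi'}{\xi'^\top B\xi'}\Big\rangle=\mathbb E\,J_\beta(\mu)+\text{negligible},\qquad J_\beta(\mu)=\tfrac12\big[q\mu(\dot\ell)-\mu(\ell)\mu(\dot\ell/\ell)\big]. \tag{8}$$

*Step 4: the mass of $\mu$ determines $\mu$.* For a polynomial $f$, put
$$T(f)=(1-q)\mu(f\ell)+\mu(\ell)\big(\mu(f)-\nu(f/\ell)\big).$$
We show that $\mathbb E\,T(f)^2$ is negligible.

Let $E_{ij}=e_ie_j^\top-e_je_i^\top$, and let $\partial_{ij}$ differentiate along $O\mapsto e^{\varepsilon E_{ij}}O$ with $x$ and $y$ fixed. Then
$$\partial_{ij}\log k_B(\xi)=-n\frac{(B\xi)_i\xi_j-(B\xi)_j\xi_i}{\xi^\top B\xi},\qquad \partial_{ij}m=E_{ij}m+\big\langle(\xi'-m)\,\partial_{ij}\log k_B(\xi')\big\rangle .$$
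Invariance of Haar measure gives $\mathbb E[\partial_{ij}\Theta+\Theta\,\partial_{ij}\log k_B(\xi)]=0$ for smooth $\Theta$. Apply this to $\Theta=(f\xi)_im_jT(f)$, sum over $i,j$, and divide by $n$. After the replacements (7), the terms multiplying $T(f)$ are:

- $\nu(f)q$, from differentiating $\xi$;
- $-\mu(f)$, from $E_{ij}m$;
- $-(1-q)\mu(f\ell)+(1-\mu(\ell))\mu(f)$, from the rest of $\partial_{ij}m$;
- $-\nu(f)q+\nu(f/\ell)\mu(\ell)$, from $\partial_{ij}\log k_B(\xi)$.

Their sum is $-T(f)$.

The remaining term is $1/n$ times the derivative of $T(f)$ along the bounded generator $f\xi m^\top-m\xi^\top f$. Now $T(f)$ is a function of $m$ with bounded gradient, and $|\langle(\xi'-m)W\rangle|\le\|\Sigma\|^{1/2}$ whenever $|W|\le1$. So this term is $O(1/n+\|\Sigma\|^{1/2})$, and $\mathbb E\,T(f)^2$ is negligible.

Next suppose that a measure $\mu$ of mass $q\in(0,1]$ satisfies $T(f)=0$ for all polynomials, and hence for all continuous $f$. With $p=\mu(\ell)>0$, this says
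$$\mu=\Big(\frac1\ell-\frac{1-q}{(1-q)\ell+p}\Big)\nu .$$
If $q<1$, comparing masses shows that the reciprocal of $(1-q)\ell+p$ has $\nu$-integral 1. This affine function has slope $s=\beta(1-q)$, so it equals $\ell_s$. If $q=1$, then $p=1$ and the same conclusion holds. Comparing constant terms gives
$$p=q+s\big(a(\beta)-a(s)\big).$$
Differentiating $\nu(1/\ell)=1$ gives $\nu(\dot\ell/\ell^2)=0$. The equation $T(\dot\ell/\ell)=0$ then yields $J_\beta(\mu)=\frac12\mu(\dot\ell)$. For $\beta>0$ we have $\dot\ell=(\ell-1)/\beta-\beta a'(\beta)$. Hence $J_\beta(\mu)=A_\beta(q)$, where
$$A_\beta(q)=\tfrac12\Big[(1-q)\big(a(\beta)-a(\beta(1-q))\big)-\beta q\,a'(\beta)\Big].$$
If $q=0$ or $\beta=0$, both sides vanish.

The set of pairs $(\beta,\mu)$ is compact in the weak topology. So $J_\beta(\mu)-A_\beta(q)$ is uniformly small once $T(f)$ is small for sufficiently many monomials $f$. Combining this with (8) and Step 2, we conclude that
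$$\mathcal E_n:=\partial_\beta F_n-A_\beta(2\partial_rF_n)\quad\text{is negligible.} \tag{9}$$

*Step 5: solving the equation.* We have $A_\beta(q)=\partial_\beta\big[\frac12\int_{\beta(1-q)}^\beta(a(s)-a(\beta))\,ds\big]$, so $\int_0^1A_\beta\,d\beta=\Lambda$. Also
$$\frac d{ds}\big(s\,a(s)\big)=\frac{\nu\big(u(u+\gamma)^{-2}\big)}{\nu\big((u+\gamma)^{-2}\big)},\qquad\gamma=\gamma(s).$$
This weighted mean of $u$ increases with $\gamma$, and so decreases with $s$. Thus $A_\beta$ is convex. Since $A_\beta'(0)=0$, it is also nondecreasing.

The initial condition is $F_n(0,r)\to\psi(r)$, locally uniformly. To see this, let $\mathcal L'$ be the likelihood ratio for $y'=\sqrt r\,v+z$, so that $\mathbb E\log\mathcal L'(y')=n\psi(r)$. Both log-likelihood ratios are $O(\sqrt n)$-Lipschitz, and $\mathbb E|y-y'|=o(\sqrt n)$. Gibbs' inequality gives
$$\mathbb E\log\mathcal L(y)\ge\mathbb E\log\mathcal L'(y)\ge n\psi(r)-o(n),$$
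and the reverse bound follows by exchanging the two models.

Write $q_\beta=2\partial_rF_n(\beta,r(\beta))$ along a path with $r(1)=r_1$. Below, $\mathcal E_n$ is evaluated along the path.

For the lower bound, fix $p\in[0,1]$ and take $r'=-2A_\beta'(p)$. By (9) and convexity, $F_n$ increases along the path at rate at least $A_\beta(p)-pA_\beta'(p)+\mathcal E_n$. Using $\psi(r(0))\ge p\,r(0)/2-I(p)$, we get
$$F_n(1,r_1)\ge\frac{r_1p}2+\Lambda(p)-I(p)+\int_0^1\mathcal E_n\,d\beta-o(1).$$

For the upper bound, solve $r'=-2A_\beta'(q_\beta)$ backward from $\beta=1$. By (6), the right side is Lipschitz and nonincreasing in $r$. So the solution exists, and $r_1\mapsto r(\beta)$ does not decrease distances. Since $\psi$ is convex with $0\le\psi'\le\frac12$, some $p\in[0,1]$ satisfies $\psi(r(0))=p\,r(0)/2-I(p)$. For this $p$,
$$F_n(1,r_1)=\frac{r_1p}2-I(p)+\int_0^1\big[A_\beta(q_\beta)+(p-q_\beta)A_\beta'(q_\beta)\big]d\beta+\int_0^1\mathcal E_n\,d\beta+o(1).$$
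By convexity the first integral is at most $\Lambda(p)$.

Both families of paths stay in $[r_1,r_1+C]$, and neither contracts distances. By (9), the error integrals therefore tend to zero after averaging over $r_1\in[r,r+\delta]$. Since $F_n$ is $\frac12$-Lipschitz in $r$, letting $\delta\to0$ gives the limit of $F_n(1,r)$. Step 1 completes the proof. ☐

### 4.3 Proof of Theorem 3.2(b)

Proposition 4.2 has error $o(n)$ in the log-likelihood, and we need error $o(1)$. We close this gap with a second moment restricted to small overlaps, a quantity also used in [BEH+22].

**Lemma 4.3.** *Suppose that $\Lambda<I$ on $(0,1]$. Let $B=\operatorname{diag}(u_i)$, with the $u_i$ as in Section 4.2. Let $b(\xi)$ be the probability density on the sphere proportional to $e^{-\frac n2\xi^\top B\xi}$. For Haar-distributed $O$,*
$$\mathcal M:=\int b(Ox)\,\mathcal D_n(dx)\to1\quad\text{in probability.}$$

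*Proof.* Adding a scalar to $B$ does not change $b$. After a shift of size $o(1)$, we may assume that $\operatorname{Tr}B^{-1}=n$. Then $\xi^\top B\xi=1+O_P(n^{-1/2})$ under $k_B$. By (4), the integral of $\tilde k_B$ is bounded below, so
$$b\le C\tilde k_B\le Ck_B. \tag{10}$$

*The overlap is small.* Consider the model of Section 4.2 at $\beta=1$. By hypothesis and upper semicontinuity, the maximizers in Proposition 4.2 tend to 0 as $r\to0$. So the limit there is $o(r)$. Convexity and $F_n\ge0$ give $\mathbb Eq\le2F_n(1,2r)/r$ throughout $[0,r]$. By (6), some point of this interval has $\mathbb E\|\Sigma\|_F^2\le1/(nr)$. At that point, Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[xx^\top\mid O]\big\|_F\le\mathbb E\|mm^\top+\Sigma\|_F\le\frac{2F_n(1,2r)}r+\frac1{\sqrt{nr}} .$$
Letting $n\to\infty$ and then $r\to0$, the left side tends to 0. Hence $\mathbb E(x\cdot\hat x)^2\to0$ for every unit vector $\hat x$ computed from $O$ and independent randomness.

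By (10), the same holds under the law $\mathbb B$ in which $O$ has density $b(Ox)$ given $x$. Take $\hat x$ to be a posterior sample for $\mathbb B$. It follows that, for each $\delta>0$, the part of the integral $\mathcal M$ over $\{x':|x\cdot x'|\le\delta\}$ is a fraction $1-o(1)$ of the whole, in $\mathbb B$-probability. Therefore
$$\mathbb E_{\mathbb B}\min(\mathcal M,2)\le\mathbb E\big[M(x\cdot x');\,|x\cdot x'|\le\delta\big]+o(1). \tag{11}$$
On the right, $x$ and $x'$ are independent samples from $\mathcal D_n$, and $M(x\cdot x')$ is the Haar average of $b(Ox)b(Ox')$.

*A bound on $M$.* The matrix $xx^\top+x'x'^\top$ has eigenvalues $1\pm q$ on the span of $x,x'$, where now $q=x\cdot x'$. So, for a uniformly random orthonormal pair $e_+,e_-$,
$$M(q)\propto\mathbb E\exp\Big(-\frac n2\big[(1+q)e_+^\top Be_++(1-q)e_-^\top Be_-\big]\Big).$$
In particular $M$ is convex.

Fix a lower bound $c\in(0,1)$ for the $u_i$, and put $B_\pm=B\pm q(B-c)\succeq c$. The bracket above equals $e_+^\top B_+e_++e_-^\top B_-e_-$. By (10) and $e^{-(t-1)}\le1/t$,
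$$M(q)\le C\det B\cdot\mathbb E\big[(e_+^\top B_+e_+)^{-n/2}(e_-^\top B_-e_-)^{-(n-1)/2}\big].$$
Given $e_+$, the mean of the last factor is
$$\det(B_-|_{e_+^\perp})^{-1/2}=(\det B_-\cdot e_+^\top B_-^{-1}e_+)^{-1/2}\le C(\det B_-)^{-1/2}.$$
Integrating over $e_+$ as well,
$$M(q)\le C\prod_i\Big(1-q^2\big(1-c/u_i\big)^2\Big)^{-1/2}\le C(1-q^2)^{-(1-c)n/2}. \tag{12}$$
The last step uses $1-q^2s\ge(1-q^2)^s$ for $s\in[0,1]$, and $\sum_i(1-c/u_i)=(1-c)n$.

*Conclusion.* Take $\delta$ small. Then (12) gives $M(q)\le Ce^{(1-c/2)nq^2/2}$ for $|q|\le\delta$. Bernstein's inequality, applied to $v\cdot v'$, $|v|^2$ and $|v'|^2$, gives
$$\Pr(|x\cdot x'|\ge t)\le Ce^{-(1-c/4)nt^2/2}\qquad(0\le t\le\delta).$$
So the range $|x\cdot x'|\ge K/\sqrt n$ contributes uniformly little to (11) when $K$ is large.

The functions $t\mapsto M(t/\sqrt n)$ are convex and locally uniformly bounded, hence locally equicontinuous. Moreover $\sqrt n\,x\cdot x'$ tends to $\mathcal N(0,1)$ for both the i.i.d. and the spherical prior. For the spherical prior, $\mathbb EM(x\cdot x')=1$. So the right side of (11) is at most $1+o(1)$.

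Finally, $\mathcal M$ is the density of $O$ under $\mathbb B$, and $\min((t-1)^2,1)=t\min(t,2)-2t+1$ for $t\ge0$. Under Haar measure we obtain
$$\mathbb E\min\big((\mathcal M-1)^2,1\big)=\mathbb E_{\mathbb B}\min(\mathcal M,2)-1\le o(1).\qquad ☐$$

We return to the measures $\varpi_n$ of Section 4.1, under $\mathbb Q_n$. For $\theta\in\mathbb R^{d-1}$, let $p(t)=\sum_j\theta_j(t^j-\tau_j^*)$ and $H_\theta=H-2p(Y)/\sqrt n$. Then
$$\int e^{\theta\cdot\zeta}d\varpi_n=(\det H)^{1/2}\int e^{-\frac n2(x^\top H_\theta x-1)}\mathcal D_n(dx). \tag{13}$$
For the spherical prior this is at most $(\det H/\det H_\theta)^{1/2}$. That quantity is bounded in probability by Theorem 2.1, since $\int(p/h)\,d\rho=0$. As this holds for every $\theta$, the spherical Laplace transforms converge in probability to that of $\varpi$.

The eigenvectors of $Y$ are Haar and independent of its spectrum. The spectral distribution of $H_\theta$ tends to $\nu$ in probability. Conditioning on the spectrum, and passing to almost surely convergent subsequences, we may apply Lemma 4.3 to $H_\theta$. It shows that the ratio of (13) for the two priors tends to 1. Hence $\varpi_n\to\varpi$ weakly in probability for the i.i.d. prior too.

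By (5), $L^\chi_{\rm iid}-L^\chi_{\rm sph}\to0$ in probability. Since $L_{\rm iid}\ge L_{\rm iid}^\chi$, letting $\chi\uparrow1$ shows that $(L_{\rm sph}-L_{\rm iid})_+\to0$ in probability. By (a), $L_{\rm sph}$ is uniformly integrable. Both likelihood ratios have mean 1, so
$$\mathbb E_{\mathbb Q_n}|L_{\rm sph}-L_{\rm iid}|=2\,\mathbb E_{\mathbb Q_n}(L_{\rm sph}-L_{\rm iid})_+\to0 .$$
Thus the two spiked models are asymptotically equal in total variation, and (b) follows from (a). ☐

### 4.4 Proof of Theorem 3.2(c)

Suppose that $\lambda G(t)=1$ with $t\notin S$. Take a small closed interval around $t$ that avoids $S$. Since $G$ is strictly decreasing there, $1-\lambda G$ has opposite signs at its endpoints. For any prior, with probability $1-o(1)$, the interval contains no eigenvalue of $Z$ and $1-\lambda G_Z$ changes sign on it. So it contains an eigenvalue of $Y$ with probability $1-o(1)$ under $\mathbb P_n$, and with probability $o(1)$ under $\mathbb Q_n$.

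Now let $\lambda$ be quiet and $2c=\max(\Lambda-I)>0$. Conditionally on the spectrum, $d\mathbb R_n/d\mathbb Q_n$ is the variable $\mathcal L$ of Proposition 4.2 at $r=0$. The event $\{d\mathbb R_n/d\mathbb Q_n>e^{cn}\}$ therefore has $\mathbb R_n$-probability $1-o(1)$. By Lemma 4.1, it also has $\mathbb P_n$-probability $1-o(1)$. By Markov's inequality, its $\mathbb Q_n$-probability is at most $e^{-cn}$. ☐
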